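# Cooling Schedules and the Sample Complexity of Multi-Objective Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yao & Yin (2025) show that, up to logarithms, $kT/\varepsilon^2$ training instances suffice to tune $k$ weights of bi-objective simulated annealing with $T$ steps. They remove the factor $T$ by perturbing the instances. We prove matching upper and lower bounds in terms of the cooling schedule.

We use their model, with costs in $[0,1]$ and directed neighborhoods allowed. We take $d\ge2$ objectives, the Pareto volume as the metric, and non-increasing temperatures $\tau_t\le1$. Let $h$ be the largest integer such that $h$ of the temperatures are at most $2^{-h}$, and let $\Lambda=h+\log_2T$. If $\Lambda\ge C\log(kd/\varepsilon)$ for an absolute constant $C$, then $\Theta(kd\Lambda/\varepsilon^2)$ instances are necessary for every learner, and they suffice without any perturbation.

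For $d\ge C\log(2k)$, we also determine the sample complexity of uniform convergence for every such schedule, up to logarithmic factors. With $B=\sum_t1/\tau_t$, it is linear in $d$ up to $d=B^2$, then grows as $kB\sqrt d/\varepsilon^2$, and levels off at $kB^2/\varepsilon^3$. The last two regimes come from observing one random seed per instance. Averaging over seeds reduces both to $kB^2/\varepsilon^2$.

## 1. Introduction

Simulated annealing is a standard heuristic for design problems with competing costs, such as the area and the wirelength of a chip. It is usually run on a weighted sum $\langle\rho,c(S)\rangle$ of the $d$ costs of a state $S$. Good weights depend on the application, so a user chooses a portfolio of $k$ weight vectors by trying them on past instances. We ask how many instances this takes.

Chen, Yao & Yin (2025) study the question within data-driven algorithm design. For two objectives and $T$ steps, their worst-case bound is $kT/\varepsilon^2$, up to logarithms. It drops to $k/\varepsilon^2$ when the costs of every state carry independent noise (their Theorem 5.3). Neither bound involves the temperatures, and neither comes with a lower bound on the number of instances.

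We show that the temperatures $\tau_1,\dots,\tau_T$ decide how far these bounds can be improved. Define

$$h=\max\{j\ge0:\text{ at least } j \text{ temperatures are at most } 2^{-j}\},$$

$$\Lambda=h+\log_2T,\qquad B=\sum_{t=1}^T\frac1{\tau_t}.$$

Up to a constant factor, $\Lambda$ is the number of bits of a weight that one run can read reliably. The quantity $B$ bounds the sensitivity of a run to a small change of weight.

### 1.1. Main results

All results assume costs in $[0,1]$, a schedule $1\ge\tau_1\ge\dots\ge\tau_T>0$, random seeds independent of the instance, and $\varepsilon$ below an absolute constant. The metric is the Pareto volume. The hard instances are directed trees with at most three neighbors per state.

**A tight bound for long or cold schedules.** If $\Lambda\ge C\log(kd/\varepsilon)$, then learning and uniform convergence both have sample complexity $\Theta(kd\Lambda/\varepsilon^2)$ (Corollary 4.2). The condition holds whenever $T\ge(kd/\varepsilon)^C$. Under it:

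- Geometric cooling with a fixed ratio needs $\Theta(kdT/\varepsilon^2)$ instances. The factor $T$ in the worst-case bound of Chen et al. is therefore necessary for every learner.
- Logarithmic or polynomial cooling needs $\Theta(kd\log T/\varepsilon^2)$ instances. The dependence on $T$ improves exponentially, with no smoothing.

**A limit on what smoothing can achieve.** Suppose that the costs carry noise of density at most $\kappa$, where $\kappa\ge T^2$. Every learner still needs $\Omega(kd\min\{\Lambda,\log\kappa\}/\varepsilon^2)$ instances, provided that the minimum is at least $C\log(kd/\varepsilon)$ (Theorem 4.1). So the smoothed bound of Chen et al. cannot be made free of logarithms. In this range, the factor $kd$ in their conjectured bound for $d$ objectives cannot be lowered either.

**Three regimes in the number of objectives.** For $d\ge C\log(2k)$, Table 1 gives the sample complexity of uniform convergence. Chen et al. evaluate each training instance on a single seed. When $d>B^2$, this convention costs a factor that grows to $1/\varepsilon$.

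*Table 1. Sample complexity of uniform convergence for $d\ge C\log(2k)$. Every entry is tight up to a power of $\log(kd/\varepsilon)$.*

| Number of objectives | One seed per instance | Averaged over seeds |
|---|---|---|
| $d\le B^2$ | $kd\Lambda/\varepsilon^2$ | $kd\Lambda/\varepsilon^2$ |
| $B^2<d\le B^2/\varepsilon^2$ | $kB\sqrt d/\varepsilon^2$ | $kB^2/\varepsilon^2$ |
| $d>B^2/\varepsilon^2$ | $kB^2/\varepsilon^3$ | $kB^2/\varepsilon^2$ |

### 1.2. Organization

Section 2 fixes the model. Section 3 gives the general upper bound, and Section 4 gives the matching lower bound. Section 5 treats many objectives, and Section 6 concludes. Appendix A discusses earlier work, Appendix B states the standard tools, and Appendix C contains the proofs.

## 2. Notations and Problem Formulation

**Notations.** We write $\Delta_d$ for the probability simplex in $\mathbb R^d$, $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\beta_t=1/\tau_t$. The symbol $\log$ means $\log_2$.

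The absolute constants $C$ and $\varepsilon_0$ are sufficiently large and sufficiently small, respectively. Throughout, $d,T\ge2$ and $1\ge\tau_1\ge\dots\ge\tau_T>0$, so $B\ge T$. Unless stated otherwise, $0<\varepsilon\le\varepsilon_0$. The notation $\tilde O$ hides powers of $\log(kd/\varepsilon)$ only. It hides no dependence on $T$ or on the schedule.

**Problem formulation.** An instance $I$ consists of a finite set of states, a start state, neighbor sets $N(S)$, and cost vectors $c(S)\in[0,1]^d$. The neighbor relation need not be symmetric.

A seed $\omega$ consists of a uniform proposal $\mathsf{sample}(S,t)\in N(S)$ for each state and step, and a uniform number $\mathsf{prob}(t)\in[0,1]$ for each step. Given the instance, all of these are independent.

At step $t$, the run with weight $\rho\in\Delta_d$ moves from its state $S$ to $S'=\mathsf{sample}(S,t)$ if

$$\mathsf{prob}(t)\le\exp\big(-\beta_t\langle\rho,c(S')-c(S)\rangle\big).\tag{1}$$

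Otherwise, or if $N(S)$ is empty, it stays at $S$. It outputs its state after step $T$. Chen et al. add a *skipping rule*, which ignores a proposal if it is the start state or was proposed before. Our results hold both with and without this rule.

A portfolio is a tuple $P\in\Delta_d^k$. As in Chen et al., its $k$ runs on an instance share one seed. The *Pareto volume* $u(P,I,\omega)\in[0,1]$ is the volume of the union of the boxes $[c(S),\mathbf 1]$ over the $k$ output states $S$. For a distribution $\mathcal D$ over instances, put

$$\bar u(P,I)=\mathbb E_\omega\, u(P,I,\omega),\qquad V(P)=\mathbb E_{I\sim\mathcal D}\,\bar u(P,I).$$

**Definition 2.1** (Sample complexities). Draw $m$ instances independently from $\mathcal D$, each with its own seed. Each quantity below is the least $m_0$ such that its condition holds with probability at least $9/10$, for every $\mathcal D$ and every $m\ge m_0$.

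- $m_{\rm one}(\varepsilon)$: $\ \sup_P|\frac1m\sum_iu(P,I_i,\omega_i)-V(P)|\le\varepsilon$.
- $m_{\rm avg}(\varepsilon)$: $\ \sup_P|\frac1m\sum_i\bar u(P,I_i)-V(P)|\le\varepsilon$.
- $m_{\rm pac}(\varepsilon)$: a learner that does not know $\mathcal D$ outputs $\hat P$ with $V(\hat P)\ge\sup_PV(P)-\varepsilon$. We take the best learner, which may be randomized and computationally unbounded.

The quantity bounded by Chen et al. is $m_{\rm one}$. Maximizing the empirical average to within $\varepsilon$ shows that

$$m_{\rm pac}(3\varepsilon)\le\min\{m_{\rm one}(\varepsilon),m_{\rm avg}(\varepsilon)\}.\tag{2}$$

An instance is *$\kappa$-smoothed* if all its cost coordinates are drawn independently from densities on $[0,1]$ bounded by $\kappa$. The value $\kappa=\infty$ means that there is no smoothing.

## 3. General Upper Bound

Let $\theta_t=-\tau_t\ln\mathsf{prob}(t)$. These are independent exponential variables, and the density of $\theta_t$ is at most $\beta_t$. Condition (1) reads

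$$\langle\rho,c(S')-c(S)\rangle\le\theta_t.$$

Once the instance and the proposals are fixed, annealing is therefore a complete binary *decision tree* of depth $T$. A node at depth $t-1$ carries a vector $x\in[-1,1]^d$ and tests whether $\langle\rho,x\rangle\le\theta_t$. Each leaf carries an output state. If a step tests nothing, we set $x=0$ and give both children the same subtree. The tree does not depend on $\rho$ or on $\theta$.

**Lemma 3.1.** *Given $m$ independent instances with seeds, let $Z$ be the number of distinct $m$-tuples of leaves reached as $\rho$ ranges over $\Delta_d$. Then $\ln\mathbb E Z=O(d(\Lambda+\log m))$.*

The proof splits the run at step $T-h$. Before that step, the random thresholds rarely separate nearby weights. After it, each instance contributes fewer than $2^h$ hyperplanes.

**Theorem 3.2.** *Each of $m_{\rm one}(\varepsilon)$, $m_{\rm avg}(\varepsilon)$ and $m_{\rm pac}(\varepsilon)$ is*

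$$O\left(\frac{kd\,(\Lambda+\log(kd/\varepsilon))}{\varepsilon^2}\right).$$

*This also holds for any other $[0,1]$-valued metric of the instance and the $k$ outputs.*

## 4. Lower Bound for All Learners

**Theorem 4.1.** *Let $\varepsilon\le1/80$ and $T^2\le\kappa\le\infty$, and suppose that*

$$\Lambda_\kappa:=\min\{\Lambda,\log\kappa\}\ge C\log(kd/\varepsilon).$$

*Then every learner needs $\Omega(kd\Lambda_\kappa/\varepsilon^2)$ samples to output an $\varepsilon$-optimal portfolio with probability $9/10$. This holds even for mixtures of $\kappa$-smoothed instances whose state graphs are directed trees of out-degree at most three.*

Taking $\kappa=\infty$ and using (2) and Theorem 3.2 gives the exact order.

**Corollary 4.2.** *If $\Lambda\ge C\log(kd/\varepsilon)$, then $m_{\rm one}(\varepsilon)$, $m_{\rm avg}(\varepsilon)$ and $m_{\rm pac}(\varepsilon)$ are all $\Theta(kd\Lambda/\varepsilon^2)$.*

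For example, $\tau_t=t^{-a}$ with fixed $a\ge0$ has $\Lambda=\Theta(\log T)$. The schedule $\tau_t=2^{-at}$ has $\Lambda=\Theta(\log T+T\min\{a,1\})$.

The main step is an instance on which annealing reads the binary digits of one of its own weights.

**Lemma 4.3** (Decoder). *Under the hypotheses of Theorem 4.1, let $\ell=\lfloor\Lambda_\kappa/40\rfloor$ and $\eta=2^{-\ell}$. For each $i\in[d]$ there is an instance with the following properties.*

1. *Its state graph is a directed tree of out-degree at most three, with leaves labeled by integers in $\{0,\dots,2^\ell-1\}$.*
2. *All its costs lie in $[1-2\eta,1-\eta/2]$.*
3. *If $\rho_i=(a+\frac12)\eta/d$ for a label $a$, then with probability at least $1-\eta$ the run reaches a leaf labeled $a$ within $T-1$ steps.*
4. *Property 3 still holds if the cost coordinates are increased by arbitrary amounts in $[0,1/\kappa]$.*

The decoder performs a binary search. If $h$ is large, it waits for the cold steps and makes each comparison once. If $h$ is small, one comparison may be almost a fair coin toss, but then $T$ is large and the decoder can take majorities.

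A portfolio can thus store $\Omega(kd\ell)$ bits, and a training instance can query any one of them. All queries to a coordinate use the same decoder, so the success probabilities of a weight on mutually exclusive queries sum to at most one. This controls every portfolio a learner might output, including those that encode no bit string.

## 5. Many Objectives

### 5.1. Upper bounds

For a leaf $v$ of the decision tree, let $x_{v,t}$ be the vector tested at step $t$ on the path to $v$. Let $\sigma_{v,t}=1$ if that path takes the accepting branch, and $\sigma_{v,t}=-1$ otherwise. Define the *margin*

$$M_v(\rho)=\min_t\ \sigma_{v,t}\big(\theta_t-\langle\rho,x_{v,t}\rangle\big).$$

For $a\in\mathbb R$, let $u_a(P,I,\omega)$ be the Pareto volume of the states at all leaves $v$ such that $M_v(\rho)\ge a$ for some $\rho\in P$. For $a>0$ we have $u_a\le u\le u_{-a}$.

**Lemma 5.1.** *For every instance $I$, portfolio $P$ and $a>0$,*

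$$\mathbb E_\omega[u_{-a}(P,I,\omega)-u_a(P,I,\omega)]\le4aB.$$

A union bound over the runs would lose a factor $k$. We avoid it because the thresholds that lead a weight to a leaf form an orthant. Any union of orthants meets an axis-parallel line in a union of at most two rays.

We combine Lemma 5.1 with sparse approximations of the weights at several scales.

**Theorem 5.2.** *If $d>B^2$, then*

$$m_{\rm one}(\varepsilon)=\tilde O\left(\frac k{\varepsilon^2}\min\left\{B\sqrt d,\frac{B^2}\varepsilon\right\}\right),\qquad m_{\rm avg}(\varepsilon)=\tilde O\left(\frac{kB^2}{\varepsilon^2}\right).$$

### 5.2. Lower bounds

**Theorem 5.3.** *If $d\ge C\log(2k)$, then*

$$m_{\rm one}(\varepsilon)=\Omega\left(\frac k{\varepsilon^2}\min\left\{d,B\sqrt d,\frac{B^2}\varepsilon\right\}\right),\qquad m_{\rm avg}(\varepsilon)=\Omega\left(\frac{k\min\{d,B^2\}}{\varepsilon^2}\right).$$

*This holds even if every state graph is a directed path.*

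A weight vector can shift $D$ different tests independently, each by about $D^{-1/2}$. For $D>B^2$, such a shift changes the outcome on a fraction $p\approx B/\sqrt D$ of the seeds. With one seed per instance, its effect has mean square of order $p$. After averaging over seeds, the mean square is of order $p^2$. This accounts for the difference between the two columns of Table 1.

**Corollary 5.4.** *For $d\ge C\log(2k)$, Table 1 gives $m_{\rm one}$ and $m_{\rm avg}$ up to powers of $\log(kd/\varepsilon)$.*

*Proof.* For $d>B^2$, combine Theorems 5.2 and 5.3. For $d\le B^2$, the upper bound is Theorem 3.2. The lower bound is Corollary 4.2 if $\Lambda\ge C\log(kd/\varepsilon)$. Otherwise $\Lambda$ is itself a logarithmic factor, and Theorem 5.3 gives $\Omega(kd/\varepsilon^2)$. ∎

## 6. Conclusion

For sufficiently long runs, the worst-case bound of Chen et al. is optimal up to logarithms under geometric cooling with a fixed ratio. Under polynomial cooling, its dependence on $T$ is exponentially too large.

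Two questions remain. First, our hard instances use directed neighborhoods, and we have not determined the answer for symmetric neighborhoods of bounded degree. Second, Theorem 5.3 concerns uniform convergence. For $d>B^2$ we have $m_{\rm pac}=\tilde O(kB^2/\varepsilon^2)$, but we have not proved a matching bound against all learners in that range.

## References

Balcan, M.-F., Dick, T., and Vitercik, E. Dispersion for data-driven algorithm design, online learning, and private optimization. In *FOCS*, 2018a.

Balcan, M.-F., Dick, T., and White, C. Data-driven clustering via parameterized Lloyd's families. In *NeurIPS*, 2018b.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

Birattari, M. On the estimation of the expected performance of a metaheuristic on a class of instances. Technical report, IRIDIA, Université Libre de Bruxelles, 2004.

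Blum, A., Dan, C., and Seddighin, S. Learning complexity of simulated annealing. In *AISTATS*, 2021.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chen, Z., Yao, H., and Yin, X. Learning configurations for data-driven multi-objective optimization. In *ICML*, PMLR 267, 2025.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46(3), 2017.

Kim, J. and Pollard, D. Cube root asymptotics. *Annals of Statistics*, 18(1), 1990.

Le, T. Q., Nguyen, A. T., and Nguyen, V. A. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

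Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5), 1998.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A. Related Work

**Data-driven algorithm design.** The statistical framework is due to Gupta & Roughgarden (2017). The closest work to ours is Chen et al. (2025), from which we take the model. Their Lemma 5.1 gives local search instances with exponentially many pieces. That limits their counting method, but does not by itself give a lower bound for a learner.

The idea that an algorithm's own randomness can replace assumptions on its input appears in Balcan et al. (2018a) for randomized rounding. Balcan et al. (2018b) bound the expected number of discontinuities over the seed of a clustering algorithm. Lemma 3.1 follows this line.

**Learning for simulated annealing.** Blum et al. (2021) prove sample bounds for learning the cooling schedule itself. We fix the schedule and learn the objective weights.

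Birattari (2004) shows that, for one configuration and a fixed total number of runs, one run per instance minimizes the variance of the estimate. This is consistent with Table 1, which counts instances and asks for uniformity over configurations.

**Lower bounds by bit extraction.** Reading the digits of a real parameter is a standard route to shattering (Bartlett et al., 2019). Le et al. (2026) use it for pseudo-dimension lower bounds in tuning several hyperparameters. In our setting the comparisons are noisy, their order is random, and the schedule prescribes the noise level. Repeating noisy comparisons and taking majorities is classical (Feige et al., 1994).

**Margins and non-standard rates.** Theorem 5.2 uses Maurey's sparsification (Pisier, 1981), as in the margin bounds of Schapire et al. (1998), together with standard chaining. The variance of a difference of two step functions is linear in the shift between them. The same effect underlies the cube-root rates of Kim & Pollard (1990).

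## B. Preliminaries

We use the inequalities of Hoeffding, Azuma–Hoeffding and Efron–Stein. See Boucheron et al. (2013) for these and for the next fact.

**Fact B.1** (Symmetrization and Massart's lemma). *Let $\xi_1,\dots,\xi_m$ be independent uniform signs. For a class of bounded functions and i.i.d. samples $X_i$,*

$$\mathbb E\sup_f\Big|\frac1m\sum_if(X_i)-\mathbb Ef\Big|\le2\mathcal R,\qquad\text{where }\ \mathcal R=\mathbb E\sup_f\Big|\frac1m\sum_i\xi_if(X_i)\Big|.$$

*If $A\subset\mathbb R^m$ is finite and $\frac1m\|a\|_2^2\le r$ for all $a\in A$, then*

$$\mathbb E\max_{a\in A}\Big|\frac1m\sum_i\xi_ia_i\Big|\le\sqrt{\frac{2r\ln(2|A|)}m}.$$

By Markov's inequality, $\mathcal R\le\varepsilon/20$ gives uniform error at most $\varepsilon$ with probability at least $9/10$.

**Fact B.2** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). *Let $\mathbb P_z$, $z\in\{\pm1\}^n$, be distributions such that $\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})\le K$ whenever $z$ and $z'$ differ in one coordinate. For every estimator of $z$, there is a $z$ for which the expected fraction of wrong coordinates is at least $\frac12(1-\sqrt{K/2})$.*

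We also use three standard counting facts.

- The simplex $\Delta_d$ is covered by at most $(1+2/\gamma)^d$ balls of $\ell_1$-radius $\gamma$.
- Any $n$ halfspaces in $\mathbb R^d$ produce at most $(n+1)^d$ membership patterns.
- There are at least $e^{b/8}$ strings in $\{\pm1\}^b$ with pairwise Hamming distance at least $b/4$ (the Gilbert–Varshamov bound).

## C. Omitted Proofs

### C.1. Proofs in Section 3

*Proof of Lemma 3.1.* Condition on the $m$ decision trees. Put $s=T-h$ and $B_s=\sum_{t\le s}\beta_t$. By monotonicity of the schedule and maximality of $h$,

$$\beta_t<2^{h+1}\quad\text{for all }t\le T-h.\tag{3}$$

Hence $B_s\le T2^{h+1}$. Cover $\Delta_d$ by $\ell_1$-balls of radius $\gamma=1/(m(1+B_s))$, and fix one ball with center $\hat\rho$.

Define *live* nodes in each tree recursively. The root is live. If a node at depth $t-1$ with vector $x$ is live, then the child selected by the test $\langle\hat\rho,x\rangle\le\theta_t$ is live. The other child is also live if $|\theta_t-\langle\hat\rho,x\rangle|\le\gamma$. Since $\|x\|_\infty\le1$, every weight in the ball visits only live nodes.

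The live nodes at depth $t-1$ are determined by $\theta_1,\dots,\theta_{t-1}$. Each has two live children with conditional probability at most $2\gamma\beta_t$. So the expected number of live nodes at depth $s$ in one tree is at most

$$\prod_{t\le s}(1+2\gamma\beta_t)\le e^{2/m}.$$

By independence, the expected number of $m$-tuples of such nodes is at most $e^2$.

Below a fixed tuple there are $m(2^h-1)$ tests, each of which is a halfspace in $\rho$. They produce at most $(m2^h)^d$ patterns. Summing over the balls gives

$$\mathbb EZ\le e^2\big(1+2m(1+T2^{h+1})\big)^d(m2^h)^d.\qquad∎$$

*Proof of Theorem 3.2.* The vector $(u(P,I_i,\omega_i))_{i\le m}$ takes at most $Z^k$ values. By Fact B.1 and Jensen's inequality,

$$\mathcal R\le\sqrt{\frac{2(k\ln\mathbb EZ+\ln2)}m}=O\left(\sqrt{\frac{kd(\Lambda+\log m)}m}\right).$$

This is at most $\varepsilon/20$ for all $m$ above the stated bound, which proves the claim for $m_{\rm one}$. By Jensen's inequality, averaging over seeds cannot increase the expected uniform deviation. This gives the claim for $m_{\rm avg}$, and (2) gives it for $m_{\rm pac}$. ∎

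### C.2. Proof of Lemma 4.3

Since $C$ is large, $\ell$ exceeds any absolute constant we need, and

$$\eta\le\Big(\frac\varepsilon{kd}\Big)^2,\qquad\frac1\kappa\le\eta^{40},\qquad\frac T\kappa\le\kappa^{-1/2}\le\eta^{20}.\tag{4}$$

Binary search finds $a$ by $\ell$ comparisons of $\rho_i$ with thresholds $y\in[0,1]$ that are multiples of $\eta/d$. Each comparison has a gap

$$|\rho_i-y|\ge\eta/(2d)\ge\eta^2.$$

Let $w_y=e_i-y\mathbf 1$, so that $\langle\rho,w_y\rangle=\rho_i-y$ and $\|w_y\|_\infty\le1$.

A state has *level* $v$ if its cost vector is $v\mathbf 1$. The root has level $1-\eta$. All states introduced below are distinct, so the graph is a tree and a state records all earlier outcomes. The perturbation in property 4 changes each weighted cost difference by at most $1/\kappa$.

**Case 1: $h\ge10\ell$.** Begin with a path of $T-10\ell$ moves, each lowering the level by $1/\kappa$. These moves are always accepted, even after perturbation. The path ends at the first *base state*.

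A base state of level $v$ makes the comparison with the current threshold $y$. It has two neighbors $S_+$ and $S_-$, with

$$c(S_\pm)=v\mathbf 1\mp\eta^2w_y.$$

Entering $S_+$ records the answer $\rho_i>y$, and entering $S_-$ records $\rho_i<y$. Each of them has one neighbor, a new base state of level $v-2\eta^2$. The move to it is downhill for every weight, also after perturbation. After $\ell$ comparisons, the base state is a leaf labeled by the result of the search. Property 2 follows from $T/\kappa+2\ell\eta^2\le\eta$ and $\eta^2\le\eta/2$.

At a base state, the move to the correct neighbor is downhill, so it is accepted when first proposed. The move to the wrong neighbor is uphill by at least $\eta^4-1/\kappa\ge\eta^4/2$. In the last $10\ell$ steps we have $\beta_t\ge2^h\ge\eta^{-10}$. So the probability of ever accepting a wrong move is at most $10\ell\exp(-\eta^{-6}/2)$.

Each proposal at a base state is the correct neighbor with probability $1/2$. By Hoeffding's inequality, $8\ell$ such proposals contain at least $\ell$ correct ones, except with probability $e^{-9\ell/4}$. The search then ends within $9\ell\le10\ell-1$ steps. The two failure probabilities sum to less than $\eta$.

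**Case 2: $h<10\ell$.** Now $\log T=\Lambda-h\ge30\ell$, so $T\ge\eta^{-30}$. Put $T'=\eta^{-27}\le T-h-1$ and $\lambda=\eta^{10}$. By (3),

$$1\le\beta_t\le1/\lambda\quad\text{for }t\le T'.$$

We show that the search ends by step $T'$. For the analysis, we may therefore keep the temperature fixed after step $T'$ and let the run continue indefinitely. We first ignore the perturbation.

All base states have level $v=1-\eta$. A base state with current threshold $y$ has three neighbors, with costs

$$c(S_\pm)=(v+\lambda)\mathbf 1\mp\lambda w_y,\qquad c(S_\circ)=v\mathbf 1.$$

Entering $S_+$, $S_-$ or $S_\circ$ casts the vote $+1$, $-1$ or $0$, respectively. Each of the three has one neighbor, a new base state, and the move to it is never uphill. One comparison consists of $\eta^{-25}$ votes and is decided by the sign of their sum. After $\ell$ comparisons the run is at a labeled leaf. Properties 1 and 2 are immediate.

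Suppose that $x=\rho_i-y\ge\eta^2$; the other case is symmetric. A test of $S_\pm$ at step $t$ succeeds with probability

$$p_\pm(t)=\exp(-\beta_t\lambda(1\mp x)),$$

and $p_+(t)\ge p_-(t)$. Condition on the past, and let $t_0$ be the first step taken from a base state. That step contributes

$$\frac{p_+(t_0)-p_-(t_0)}3=\frac23e^{-\beta_{t_0}\lambda}\sinh(\beta_{t_0}\lambda x)\ge\frac{2\lambda x}{3e}\ge\frac{\eta^{12}}5$$

to the expected vote.

The later steps contribute a nonnegative amount. Without the skipping rule, step $t$ contributes $(p_+(t)-p_-(t))/3$ times the probability of still being at the base state. With the skipping rule, the later steps together contribute

$$\frac{1-p_-(t_0)}3\sum_{j\ge1}3^{-j}p_+(t_0+j)\;-\;\frac{1-p_+(t_0)}3\sum_{j\ge1}3^{-j}p_-(t_0+j)\;\ge\;0.$$

Thus every vote has conditional mean at least $\eta^{12}/5$ in the correct direction. By the Azuma–Hoeffding inequality, a comparison is wrong or tied with probability at most $\exp(-1/(50\eta))$.

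The state $S_\circ$ is accepted when first proposed. So a vote, including the move to the next base state, takes at most four steps in expectation. By Markov's inequality, the search lasts more than $T'$ steps with probability at most $4\ell\eta^{-25}/T'=4\ell\eta^2$.

Finally, the perturbation changes each acceptance probability up to step $T'$ by at most $\beta_t/\kappa\le\eta^{30}$. With a common seed, the perturbed and unperturbed runs differ by step $T'$ with probability at most $\eta^3$. The total failure probability is at most

$$\ell e^{-1/(50\eta)}+4\ell\eta^2+\eta^3\le\eta.\qquad∎$$

### C.3. Proof of Theorem 4.1

**The instances.** Let $b=\lceil\log k\rceil$ and $D=\ell-b$. By (4), $D\ge\ell/2$. Read a leaf label as a $b$-bit *address* followed by $D$ *data signs*, and identify $[k]$ with a set of addresses.

An *index* is a triple $\nu=(j,i,r)\in[k]\times[d-1]\times[D]$. There are $n=k(d-1)D$ indices. For an index $\nu$ and a sign $\sigma$, form $I_{\nu,\sigma}$ from the decoder for coordinate $i$ as follows. Every leaf with address $j$ and $r$-th data sign $\sigma$ receives one neighbor, a new *goal* state with cost vector $0$ and no neighbors. If $\kappa<\infty$, add independent uniform noise from $[0,1/\kappa]$ to every cost coordinate. The result is $\kappa$-smoothed.

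If some run ends at a goal, then $u\ge1-d/\kappa\ge1-\eta$. Otherwise $u\le(2\eta)^d\le\eta$. For a portfolio $P$, let $Q_{\nu,\sigma}$ be the probability, over the seed and the noise, that some run on $I_{\nu,\sigma}$ ends at a goal. The expected volume on this instance is within $\eta$ of $Q_{\nu,\sigma}$.

**A constraint on every portfolio.** A run ends at a goal exactly when it reaches a matching decoder leaf within $T-1$ steps. Fix a weight and fix $i$ and $r$. Until the run reaches a decoder leaf, its law does not depend on $(j,\sigma)$. A leaf matches at most one pair $(j,\sigma)$, so the success probabilities of this weight sum to at most one over these pairs. A union bound over the $k$ weights, summed over $i$ and $r$, gives

$$\sum_{\nu,\sigma}Q_{\nu,\sigma}\le n.\tag{5}$$

**The distributions.** Put $\alpha=40\varepsilon\le1/2$. For $z\in\{\pm1\}^n$, the distribution $\mathcal D_z$ draws a uniform index $\nu$. It takes $\sigma=z_\nu$ with probability $(1+\alpha)/2$ and $\sigma=-z_\nu$ otherwise, and outputs $I_{\nu,\sigma}$. By (5), every portfolio satisfies

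$$V(P)\le\frac{1-\alpha}2+\frac\alpha n\sum_\nu Q_{\nu,z_\nu}+\eta.$$

Let $a_{j,i}$ be the label with address $j$ and data signs $(z_{j,i,r})_{r\le D}$. Consider the portfolio whose $j$-th weight has $i$-th coordinate $(a_{j,i}+\frac12)\eta/d$ for $i<d$, with the remaining mass on coordinate $d$. By Lemma 4.3, it has $Q_{\nu,z_\nu}\ge1-\eta$ for all $\nu$. Hence

$$\sup_PV(P)\ge\frac{1+\alpha}2-2\eta.$$

**From portfolios to signs.** Suppose that $P$ is $\varepsilon$-optimal. Since $3\eta\le\varepsilon$, the last two displays and (5) give

$$\frac1n\sum_\nu(1-Q_{\nu,z_\nu})\le\frac{2\varepsilon}\alpha=\frac1{20},\qquad\frac1n\sum_\nu Q_{\nu,-z_\nu}\le\frac1{20}.$$

Let $\hat z_\nu$ be a sign maximizing $Q_{\nu,\sigma}$. It is determined by $P$ alone. If $\hat z_\nu\ne z_\nu$, then $(1-Q_{\nu,z_\nu})+Q_{\nu,-z_\nu}\ge1$. So at most a tenth of the signs are wrong. A learner that succeeds with probability $9/10$ thus yields an estimator whose expected error fraction is at most $1/5$, for every $z$.

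Given $(\nu,\sigma)$, the noise and the seed carry no information about $z$. If $z$ and $z'$ differ in one coordinate, the laws of $m$ samples therefore have divergence at most

$$\frac mn\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2m}n.$$

Fact B.2 forces $3\alpha^2m/n\ge18/25$. Hence $m=\Omega(n/\varepsilon^2)=\Omega(kd\Lambda_\kappa/\varepsilon^2)$. ∎

### C.4. Proofs in Section 5.1

*Proof of Lemma 5.1.* Fix the decision tree and a point $y\in[0,1]^d$. For real numbers $a_1,\dots,a_T$, consider the event

$$\bigcup_{\rho\in P}\ \bigcup_{v}\ \bigcap_{t\le T}\big\{\sigma_{v,t}(\theta_t-\langle\rho,x_{v,t}\rangle)\ge a_t\big\},$$

where $v$ ranges over the leaves whose cost vector is coordinatewise at most $y$. When all $a_t$ equal $a$, this is the event that $y$ is counted in $u_a$.

Change the $a_t$ from $-a$ to $a$, one at a time. When changing $a_t$, condition on all thresholds except $\theta_t$. The event then has the form

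$$\{\theta_t\ge g+a_t\}\cup\{\theta_t\le g'-a_t\},$$

where $g,g'\in[-\infty,\infty]$ do not depend on $a_t$. The change removes a set of length at most $4a$, which has probability at most $4a\beta_t$. Sum over $t$ and integrate over $y$. ∎

*Proof of Theorem 5.2.* Note that $T\le B<\sqrt d$.

**Close weights.** Fix an instance and a seed. Call $\hat\rho$ *$\gamma$-close* to $\rho$ if $|\langle\hat\rho-\rho,x\rangle|\le\gamma$ for each of the $T$ vectors $x$ tested by the run with weight $\rho$. Define closeness of portfolios weight by weight, and put $w_\gamma=u_{-2\gamma}-u_{2\gamma}\in[0,1]$. We claim that if $\hat P$ is $\gamma$-close to $P$, then

$$|u(P,I,\omega)-u(\hat P,I,\omega)|\le w_\gamma(\hat P,I,\omega).\tag{6}$$

The leaf $v$ reached by $\rho$ has $M_v(\hat\rho)\ge-\gamma$. Also, any leaf $v'$ with $M_{v'}(\hat\rho)\ge2\gamma$ equals $v$. Otherwise, closeness at the last common node of the two paths would send $\rho$ toward $v'$. Thus $u(P)$ lies between $u_{2\gamma}(\hat P)$ and $u_{-2\gamma}(\hat P)$. So does $u(\hat P)$, which proves (6).

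Let $\hat\rho$ be the empirical distribution of $s$ independent draws from $\rho$. For each fixed $x\in[-1,1]^d$, Hoeffding's inequality gives

$$\mathbb P[|\langle\hat\rho-\rho,x\rangle|>\gamma]\le2e^{-s\gamma^2/2}.\tag{7}$$

There are at most $\min\{d^s,(s+1)^d\}$ such empirical distributions. We use the scales $\gamma_j=2^{-j}/B$ for $0\le j\le J$, where $J=\lceil\log(320/\varepsilon)\rceil$.

**One seed per instance.** Let $s_j=\lceil2\ln(4mT)/\gamma_j^2\rceil$. Let $\mathcal N_j$ be the set of $k$-tuples of empirical distributions of $s_j$ draws, and let $E_j=\ln(2|\mathcal N_j|)$. These sets do not depend on the sample.

For any sample and any $P$, apply (7) to the $mT$ tests of each weight. A union bound shows that some $\hat P_j\in\mathcal N_j$ is $\gamma_j$-close to $P$ on all $m$ samples. By (6), the mean absolute difference between $u(P)$ and $u(\hat P_j)$ on the sample is at most

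$$r_j:=\max_{\hat P\in\mathcal N_j}\frac1m\sum_iw_{\gamma_j}(\hat P,I_i,\omega_i).$$

Each summand has expectation at most $8\cdot2^{-j}$, by Lemma 5.1. Since $e^w\le1+(e-1)w$ on $[0,1]$, we have $\mathbb Ee^{mr_j}\le|\mathcal N_j|\exp(14m2^{-j})$. Jensen's inequality gives

$$\mathbb Er_j\le14\cdot2^{-j}+E_j/m.$$

Put $L=\log(md/\varepsilon)$ and $\Phi=\min\{B\sqrt d,B^2/\varepsilon\}$. Then $E_j=O(kL^2\min\{\gamma_j^{-2},d\})$. Moreover,

$$\min\{\gamma_j^{-2},d\}\le\frac{\sqrt d}{\gamma_j}=2^jB\sqrt d,\qquad\gamma_j^{-2}\le2^j\,2^JB^2.$$

Thus $E_j\le2^jA$ for some $A=O(kL^2\Phi)$. If $m\ge4^JA$, it follows that $\mathbb Er_j\le15\cdot2^{-j}$ for all $j\le J$.

Now write

$$u(P)=u(\hat P_0)+\sum_{j=1}^J\big(u(\hat P_j)-u(\hat P_{j-1})\big)+\big(u(P)-u(\hat P_J)\big).$$

On the sample, the $j$-th increment is one of at most $|\mathcal N_j||\mathcal N_{j-1}|$ vectors. Its entries lie in $[-1,1]$, so its mean square is at most $r_j+r_{j-1}$. Fact B.1 and Jensen's inequality give

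$$\begin{aligned}\mathcal R&\le\sqrt{\frac{2E_0}m}+\sum_{j=1}^J\sqrt{\frac{2\,\mathbb E[r_j+r_{j-1}]\,(E_j+E_{j-1})}m}+\mathbb Er_J\\&\le O\big(J\sqrt{A/m}\big)+15\cdot2^{-J}.\end{aligned}$$

This is at most $16\cdot2^{-J}\le\varepsilon/20$ once $m$ exceeds a constant times $J^24^JA$. That condition holds for all $m$ above a threshold of order $\tilde O(k\Phi/\varepsilon^2)$.

**Averaging over seeds.** Define $\mathcal N_j$ and $E_j$ with $s_j=\lceil2\ln(2kT4^j)/\gamma_j^2\rceil$ instead. Then $E_j=\tilde O(kB^2)\cdot4^j$.

Fix the $m$ instances and $P$, and draw $\hat P_j$ by sampling from the weights in $P$. Let $f_i$ be the probability, over the seed, that $\hat P_j$ is not $\gamma_j$-close to $P$ on $I_i$. By (7), $\mathbb Ef_i\le4^{-j}$. Hence some choice of $\hat P_j$ satisfies $\frac1m\sum_if_i^2\le4^{-j}$. By (6) and Lemma 5.1,

$$|\bar u(P,I_i)-\bar u(\hat P_j,I_i)|\le8\cdot2^{-j}+f_i.$$

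The root mean square of these differences is at most $9\cdot2^{-j}$. In the same decomposition as above, the $j$-th increment now has mean square $O(4^{-j})$. Therefore

$$\mathcal R\le\tilde O\big(\sqrt{kB^2/m}\big)+9\cdot2^{-J}.$$

This is at most $\varepsilon/20$ for all $m$ above a threshold of order $\tilde O(kB^2/\varepsilon^2)$. ∎

### C.5. Proof of Theorem 5.3

We first record an estimate for multinomial counts.

**Claim C.1.** *Let $n\ge400$ and $0<p\le1$. Each of $m$ independent draws is marked with probability $p$, and a marked draw falls uniformly into one of $n$ cells. Let $N_\nu$ be the count in cell $\nu$, and put $\mu=mp/n$ and $W=\sum_\nu|N_\nu-\mu|$. With probability at least $1/2$,*

$$\frac Wm\ge\frac1{10}\min\Big\{p,\sqrt{\frac{pn}m}\Big\}.$$

*Proof.* If $\mu\le1/4$, Markov's inequality shows that at least $n/2$ cells are empty with probability at least $1/2$. In that event $W\ge n\mu/2=mp/2$.

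Suppose that $\mu>1/4$. The variance $v$ of $N_\nu$ is at least $\mu/2\ge1/8$, and its fourth central moment is at most $3v^2+v$. By Hölder's inequality,

$$\mathbb E|N_\nu-\mu|\ge\frac{v^{3/2}}{\sqrt{3v^2+v}}\ge\frac{\sqrt\mu}5.$$

Resampling one draw changes $W$ by at most the number of marks on its old and new values. The Efron–Stein inequality therefore gives $\mathrm{Var}\,W\le2mp=2n\mu$. By Chebyshev's inequality, $W\ge n\sqrt\mu/10$ except with probability at most $200/n\le1/2$. ∎

**The instances.** Let $D$ be a power of two with $400\le D\le d/4$, to be chosen below. Let $H$ be a $D\times D$ Hadamard matrix, so its entries are $\pm1$ and $HH^{\mathsf T}$ is $D$ times the identity. Put $b=\lceil8\ln(2k)\rceil$, and choose $a_1,\dots,a_k\in\{\pm1\}^b$ with pairwise distance at least $b/4$.

We use two special objectives, $0$ and $*$, together with $2b$ *address* objectives $\mathrm A(l,\pm)$ and $2D$ *data* objectives $\mathrm D(l,\pm)$. They number at most $d$, since $d\ge C\log(2k)$. Any remaining objectives get cost zero and weight zero.

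For $(j,i)\in[k]\times[D]$, define the cost vectors

$$G=\tfrac34e_0,\qquad Y=\tfrac34e_0+e_*,\qquad X_{j,i}=e_*+\sum_{l\le b}e_{\mathrm A(l,a_{j,l})}+\sum_{l\le D}e_{\mathrm D(l,-H_{il})}.$$

A state with cost $G$ has volume $1/4$. States with the other two costs have volume zero.

The instance $I_{j,i}$ is a directed path $S_0\to\dots\to S_T$ that starts at $S_0$. The state $S_T$ has cost $G$. The states $S_{T-1},S_{T-3},\dots$ have cost $X_{j,i}$, and $S_{T-2},S_{T-4},\dots$ have cost $Y$. The distribution is uniform over these $kD$ instances.

**The portfolios.** Let $\gamma=1/(16\sqrt D)$. For $z\in\{0,1\}^{k\times D}$ with rows $z_j$, put $v_j=(2\gamma/D)H^{\mathsf T}z_j$. Then

$$Hv_j=2\gamma z_j,\qquad\|v_j\|_1\le\sqrt D\,\|v_j\|_2\le2\gamma\sqrt D=\tfrac18.$$

The $j$-th weight $\rho^j$ of the portfolio $P_z$ assigns:

- mass $1/2$ to objective $0$;
- mass $1/(4b)$ to each objective $\mathrm A(l,a_{j,l})$;
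- total mass $1/4$ to the data objectives, with $\rho^j_{\mathrm D(l,+)}-\rho^j_{\mathrm D(l,-)}=v_{j,l}$.

The last requirement can be met because $\|v_j\|_1\le1/4$. Every such weight has inner product $3/8$ with both $G$ and $Y$. Direct calculation gives

$$\langle\rho^{j'},Y-X_{j,i}\rangle=\frac{(Hv_{j'})_i}2+\frac{\mathrm{dist}(a_j,a_{j'})}{4b}.$$

This equals $\gamma z_{j,i}$ for $j'=j$, and it is at least $1/16\ge\gamma$ for $j'\ne j$.

A run reaches $S_T$ exactly when all $T$ moves are accepted. Moves into a state of cost $X_{j,i}$ are never uphill. The other moves occur at steps $T,T-2,\dots$, and each raises the weighted cost by the amount just computed. Let

$$\theta^*=\min\{\theta_t:t\equiv T\ (\mathrm{mod}\ 2)\}.$$

Some run reaches $S_T$ exactly when $\gamma z_{j,i}\le\theta^*$. Hence

$$u(P_z,I_{j,i},\omega)=\tfrac14\big(1-z_{j,i}\,\mathbb I[\theta^*<\gamma]\big).\tag{8}$$

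The variable $\theta^*$ is exponential. Its rate is at least $B/2$, because $\beta_t$ is nondecreasing. Therefore

$$p:=\mathbb P[\theta^*<\gamma]\ge\frac1{64}\min\Big\{1,\frac B{\sqrt D}\Big\}.\tag{9}$$

**One seed per instance.** Mark a sample if $\theta^*<\gamma$, and let its cell be $(j,i)$. By (8), the empirical value of $P_z$ minus $V(P_z)$ equals

$$-\frac1{4m}\sum_\nu z_\nu(N_\nu-\mu).$$

Choose $z$ to indicate either the cells with $N_\nu>\mu$ or those with $N_\nu<\mu$. One of these choices gives absolute deviation at least $W/(8m)$. By Claim C.1, with probability at least $1/2$ the uniform deviation is at least

$$\frac1{80}\min\Big\{p,\sqrt{\frac{pkD}m}\Big\}.$$

Let $D$ be the largest power of two not exceeding $\min\{d/4,(10^{-4}B/\varepsilon)^2\}$. The choices of $C$ and $\varepsilon_0$ ensure that $D\ge400$, and (9) gives $p>80\varepsilon$. Thus uniform convergence fails whenever $m<pkD/(80\varepsilon)^2$. By (9) again,

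$$pD=\Omega\big(\min\{D,B\sqrt D\}\big)=\Omega\big(\min\{d,B\sqrt d,B^2/\varepsilon\}\big),$$

which proves the bound on $m_{\rm one}$.

**Averaging over seeds.** By (8), $\bar u(P_z,I_{j,i})=\frac14(1-pz_{j,i})$. Apply Claim C.1 with every draw marked. With probability at least $1/2$, the uniform deviation is at least

$$\frac p{80}\min\Big\{1,\sqrt{\frac{kD}m}\Big\}.$$

Let $D$ be the largest power of two not exceeding $\min\{d/4,1000B^2\}$. Then $D\ge400$, and (9) bounds $p$ below by a positive absolute constant. For $\varepsilon\le\varepsilon_0$ this gives

$$m_{\rm avg}(\varepsilon)=\Omega(kD/\varepsilon^2)=\Omega\big(k\min\{d,B^2\}/\varepsilon^2\big).\qquad∎$$
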